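# Analysis of an Evolutionary Algorithm with Basis Memory on Graphs without Long Claws and Large Stars

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search heuristic that stores visited points must eventually decide which of them to discard. This paper proposes a problem-independent rule: a point is dropped when its vector of monomials of degree at most $r$ is a linear combination of the vectors of stored points that are at least as fit. The memory then holds $O(n^r)$ points on every pseudo-Boolean function. We analyze an evolutionary algorithm (EA) that draws its parents from this memory and uses only standard mutation and partition crossover. Consider graphs with positive integer vertex weights that exclude, as induced subgraphs, a fixed star and a fixed forest of paths and subdivided claws. For a sufficiently large constant $r$, the algorithm finds a maximum weight independent set of such a graph in expected time polynomial in $n$ and the largest weight. All claw-free graphs are covered. A dichotomy follows: on every class defined by finitely many forbidden induced subgraphs, one of which is a star, either the maximum independent set problem is NP-hard or the EA, with a suitable $r$, solves it in expected polynomial time. The exponent depends on the class and is large. In contrast, from unfavorable starting points, the (1+1) EA-m, RLS-m+, and our own operators combined with a memory of the fittest points all need exponential time on polynomially weighted graphs of maximum degree two.

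**Keywords**

Evolutionary algorithm, memory, expected optimization time, partition crossover, independent set, claw-free graphs.

## 1 Introduction

Randomized search heuristics are valued because they can be applied to a problem whose structure is not understood. One aim of runtime analysis is to find out how much is lost by this ignorance. Ideally, a general-purpose heuristic would be efficient whenever the problem has enough structure for a tailored algorithm to be efficient. The standard heuristics fall well short of this ideal. Simulated annealing (Sasaki and Hajek, 1988), randomized local search (RLS), and the (1+1) EA (Giel and Wegener, 2003) can all take exponential expected time to find a maximum matching.

Memory is a natural remedy, and it is the central idea of tabu search (Glover and Laguna, 1997). Sung and Yuen (2011) analyzed two memory-assisted algorithms, the (1+1) EA-m and RLS-m+, which store all points visited since the last improvement. They showed that memory saves at most one half of the runtime of RLS on unimodal functions. They also constructed a function on which RLS-m+ has polynomial expected runtime and the (1+1) EA does not. Two tasks were left open: to analyze more advanced uses of memory, and to design a memory that can discard points when it becomes full.

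Later work includes stagnation detection, which widens the search radius much as RLS-m+ does (Rajabi and Witt, 2021), and archives for multi-objective EAs (Bian et al., 2024). EAs can also imitate dynamic programming when its states are built into the representation (Doerr et al., 2011).

In this paper, we give a discarding rule that knows nothing about the problem, and we show that it takes a simple EA up to the boundary of NP-hardness on a broad family of graph classes. Our test problem is the maximum independent set problem. On a class defined by finitely many forbidden induced subgraphs, this problem is NP-hard unless one of the forbidden graphs is a forest of paths and subdivided claws (Alekseev, 1982). Progress on the remaining classes has required elaborate algorithms. Minty (1980) and Sbihi (1980) settled claw-free graphs. Abrishami et al. (2022) settled graphs of bounded degree that exclude a subdivided claw. Gartland et al. (2024) obtained quasi-polynomial time without a degree bound, and Chudnovsky and Rzążewski (2026) treat graphs that also exclude a large induced biclique.

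We prove that our EA, with a sufficiently large constant parameter, runs in expected polynomial time on every remaining class that excludes an induced star. Integer weights are allowed, at the cost of a factor equal to the largest weight. We do not claim a new tractable class or a competitive exponent. What is new is that the algorithm contains no augmenting paths, blossoms, or graph decompositions. These appear only in the analysis. We know of no earlier result of this kind for a problem-independent search heuristic, even for unweighted claw-free graphs.

The memory rule has several relatives. The attribute based hill climber (Whittley and Smith, 2004), width-based planning (Lipovetzky and Geffner, 2012), and MAP-Elites (Mouret and Clune, 2015) keep one record for each member of an explicit list of attributes or niches. We instead keep a maximum weight basis, an idea taken from the representative sets of parameterized algorithms (Bodlaender et al., 2015; Fomin et al., 2016). A polynomial number of points then serves exponentially many niches, so the useful niches need not be known in advance.

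Sections 2 and 3 define the problem and the algorithm. Section 4 gives two lemmas on memories that can no longer be improved. Section 5 proves an optimality criterion for matchings, and Section 6 lifts it to graphs with a strip decomposition. Section 7 contains the main results. Section 8 makes a comparison with other memory rules, and Section 9 concludes.

## 2 Problem and Variation Operators

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$, $n\ge2$, and vertex weights $w_i\in\{1,\dots,W\}$. We identify a point $x\in\{0,1\}^n$ with a subset of $V$ and write $w(x)$ for its weight. The fitness function is the usual penalty function

$$f(x)\triangleq\sum_{i\in V}w_ix_i-\Gamma\sum_{ij\in E}x_ix_j,\qquad \Gamma>w(V). \tag{1}$$

Thus $f(x)\ge0$ if and only if $x$ is an independent set.

For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ that have a neighbor in $X$, and let $N[X]\triangleq X\cup N(X)$. The largest size and the largest weight of an independent subset of $X$ are denoted by $\alpha(X)$ and $\mathrm{opt}(X)$. An independent subset of $X$ of weight $\mathrm{opt}(X)$ is *optimal for* $X$.

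The star $K_{1,s}$ has $s$ leaves. The long claw $S_{t,t,t}$ consists of three paths of $t$ edges each with one common end. The claw is $K_{1,3}=S_{1,1,1}$.

DEFINITION 1: *For $s\ge2$ and $t\ge1$, the class $\mathcal G(s,t)$ consists of the graphs that contain neither $K_{1,s}$ nor the disjoint union of $t$ copies of $S_{t,t,t}$ as an induced subgraph.*

We use two operators, both defined for arbitrary fitness functions. *Standard mutation* flips each bit independently with probability $1/n$. The second operator is partition crossover (Tinós et al., 2015), with interactions between bits detected by the nonlinearity test of Munetomo and Goldberg (1999). Below, $y\oplus C$ denotes $y$ with the bits in $C$ flipped.

**Partition Crossover $\mathrm{PX}(y,z)$**

1. Form a graph on the positions in which $y$ and $z$ differ. Join $i$ and $j$ if $f(y\oplus\{i,j\})+f(y)\ne f(y\oplus\{i\})+f(y\oplus\{j\})$.
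2. Mark each connected component $C$ of this graph for which $f(y\oplus C)>f(y)$.
3. Return $y$ with all marked components flipped.

This takes $O(n^2)$ fitness evaluations. For the function in Equation (1), two differing positions are joined in step 1 exactly when they are adjacent in $G$.

DEFINITION 2: *A mixture of two independent sets $y$ and $z$ is a subset of $y\cup z$ that agrees with $y$ or with $z$ on each connected component of $G[y\cup z]$.*

Every mixture is independent. The point $\mathrm{PX}(y,z)$ is a mixture that takes the heavier alternative on each component. If $p$ is a mixture of $y$ and $z$, then $p\cap Y$ is a mixture of $y\cap Y$ and $z\cap Y$ for every set $Y$, since deleting vertices can only split components.

## 3 The Basis Memory

Fix an integer $r\ge1$. Define the vector

$$\phi(x)\triangleq\Big(\prod_{i\in J}x_i\Big)_{J\subseteq\{1,\dots,n\},\ |J|\le r}\in \mathrm{GF}(2)^D,\qquad D\triangleq\sum_{j=0}^r\binom nj=O(n^r).$$

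It is never zero, because its coordinate for $J=\emptyset$ equals one. The memory is a set $\mathcal S$ of points whose vectors are linearly independent. We call the resulting algorithm EA-b$(r)$, where b stands for basis.

**The EA-b$(r)$**

1. Choose an initial point $x$ and let $\mathcal S:=\{x\}$.
2. Choose three points independently and uniformly from $\mathcal S$. Apply standard mutation to each, obtaining $x_1,x_2,x_3$. Let $x:=\mathrm{PX}(\mathrm{PX}(x_1,x_2),x_3)$.
3. If $\phi(x)$ is not in the span of $\phi(\mathcal S)$, add $x$ to $\mathcal S$. Otherwise, let $\mathcal C$ be the unique subset of $\mathcal S$ with $\phi(x)=\sum_{y\in\mathcal C}\phi(y)$. If $x$ is strictly fitter than a least fit member of $\mathcal C$, replace that member by $x$. If not, reject $x$.
4. Go to step 2.

The runtime is the number of fitness evaluations until $\mathcal S$ contains a global maximum. An iteration needs $O(n^2)$ evaluations and one Gaussian elimination. For fixed $r$, a polynomial runtime therefore also means polynomial computation time.

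THEOREM 1: *For every fitness function, the following hold at all times.*

*(a) The memory contains at most $D$ points.*

*(b) Let $h$ be a polynomial over $\mathrm{GF}(2)$ of degree at most $r$. If an offspring $x$ produced so far satisfies $h(x)=1$, then some $y\in\mathcal S$ satisfies $h(y)=1$ and $f(y)\ge f(x)$.*

PROOF: Step 3 preserves linear independence, which gives (a).

When a point is rejected or replaced, its vector is a sum of vectors of points that are then in the memory and are at least as fit. By induction, the vector of every past offspring $x$ is a sum of vectors of stored points of fitness at least $f(x)$. Since $h(x)$ is a linear function of $\phi(x)$, the polynomial $h$ cannot vanish at all of these points. □

## 4 Two Lemmas on Closed Memories

In Sections 4, 6, and 7, the fitness function is given by Equation (1) and $G$ has no induced $K_{1,s}$.

DEFINITION 3: *The memory is closed if it contains an independent set and would reject every independent offspring that step 2 can produce with at most $r(s+1)$ flipped bits in each of its three mutations.*

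A memory that is not closed makes progress with inverse polynomial probability. Our main task is thus to show that a closed memory contains an optimum. In this section and in Section 6, we fix a closed memory.

A set $B\subseteq V$ is *small* if $\alpha(B)\le r$. A small set may have many vertices. We say that $B$ *encloses* a set $Y$ if $Y\cap B=\emptyset$ and $N(Y)\subseteq B$. For an independent set $\beta\subseteq B$, a *champion* of $(B,\beta)$ is a heaviest stored independent set $q$ with $q\cap B=\beta$.

LEMMA 1: *Let $B$ be small and let $\beta\subseteq B$ be independent.*

*(a) A champion $q$ of $(B,\beta)$ exists.*

*(b) Suppose that $B$ encloses $Y$, and that $y$ and $z$ are stored independent sets. If $p\subseteq Y\setminus N(\beta)$ is a mixture of $y\cap Y$ and $z\cap Y$, then $w(p)\le w(q\cap Y)$.*

PROOF: (a) Expand the polynomial $\prod_{i\in\beta}x_i\prod_{i\in B\setminus\beta}(1+x_i)$ and delete its monomials of degree greater than $r$. Call the result $h$. The deleted monomials vanish on independent sets, since $B$ is small. Hence an independent set $x$ has $h(x)=1$ exactly when $x\cap B=\beta$.

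A point that is at least as fit as an independent set is itself independent. Theorem 1(b) therefore shows the following: if an independent offspring $x$ with $x\cap B=\beta$ would be rejected, then a champion exists and has weight at least $w(x)$.

For a stored independent set $y$, let

$$y^\beta\triangleq\big(y\setminus(B\cup N(\beta))\big)\cup\beta .$$

This set is independent and meets $B$ in $\beta$. It arises from $y$ by removing at most $r$ vertices of $B$, removing at most $r(s-1)$ neighbors of $\beta$, and adding at most $r$ vertices. Step 2 produces $y^\beta$ by choosing $y$ three times and mutating it to $y^\beta$ each time. As the memory is closed, this offspring would be rejected, and (a) follows.

(b) Let $p_1\triangleq\mathrm{PX}(y^\beta,z^\beta)$ and $p_2\triangleq\mathrm{PX}(p_1,q)$. All parents here agree on $B$. So each component used in either crossover lies entirely inside or entirely outside $Y$.

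Restricting to $Y\setminus N(\beta)$ shows that $p$ is a mixture of $y^\beta\cap Y$ and $z^\beta\cap Y$. Hence

$$w(p_2\cap Y)\ge w(p_1\cap Y)\ge w(p),\qquad w(p_2\setminus Y)\ge w(q\setminus Y).$$

The offspring $p_2$ would be rejected, so $w(p_2)\le w(q)$. The statement follows. □

DEFINITION 4: *A set $X\subseteq V$ is solved if, for every independent $\beta\subseteq N(X)$, there is a stored independent set $y$ such that $y\cap X$ is optimal for $X\setminus N(\beta)$.*

LEMMA 2: *(a) If a small set $B$ encloses a solved set $Y$, then every champion $q$ of $(B,\beta)$ satisfies $w(q\cap Y)=\mathrm{opt}(Y\setminus N(\beta))$.*

*(b) If $X\setminus R$ is solved and $N(X)\cup(X\cap R)$ is small, then $X$ is solved.*

PROOF: (a) Only $\beta\cap N(Y)$ has neighbors in $Y$. So there is a stored independent set $y$ such that $y\cap Y$ is optimal for $Y\setminus N(\beta)$. Apply Lemma 1(b) with $z=y$ and $p=y\cap Y$.

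(b) Let $\beta_0\subseteq N(X)$ be independent, and let $p$ be optimal for $X\setminus N(\beta_0)$. Put $B\triangleq N(X)\cup(X\cap R)$ and $\beta\triangleq\beta_0\cup(p\cap R)$. The set $B$ encloses $X\setminus R$. A champion $q$ of $(B,\beta)$ agrees with $p$ on $X\cap R$, and by (a) it is at least as heavy as $p$ on $X\setminus R$. Since $q$ contains $\beta_0$, the set $q\cap X$ is optimal for $X\setminus N(\beta_0)$. □

## 5 An Optimality Criterion for Matchings

This section concerns an arbitrary simple graph $H'$ with real edge weights $g$. A matching *exposes* a vertex set if it covers none of its members.

A *mixture* of two matchings $M$ and $M'$ is a subset of $M\cup M'$ that agrees with $M$ or with $M'$ on each connected component of $M\cup M'$. A matching $L$ is a *blend* of $M$ and $M'$ if, for some set $F$ of at most two edges, $L\setminus F$ is a mixture of $M\setminus F$ and $M'\setminus F$.

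The next lemma is related to the unweighted algorithm of Lovász and Plummer (1986) that maintains a list of matchings. Its proof builds a form of the certificate of Edmonds (1965) from the weights of matchings that miss one vertex, in the spirit of Cygan et al. (2015). Here these matchings are not assumed to be optimal.

LEMMA 3: *For each set $U$ of at most three vertices of $H'$, let $M_U$ be a matching that exposes $U$, and let $\Phi(U)\triangleq g(M_U)$. Suppose that*

$$g(L)\le\Phi(U) \tag{2}$$

*whenever $L$ exposes $U$ and is a blend of two of these matchings, not necessarily distinct. Then $M_\emptyset$ has maximum weight.*

PROOF: Write $M\triangleq M_\emptyset$ and $\omega\triangleq g(M)$. Introduce an extra symbol $*$, which is ignored when it occurs in a set $U$. Thus $M_*=M$ and $\Phi(*)=\omega$. The word *vertex* never refers to $*$.

A *link* is an edge of $H'$ or a pair $v*$, where $v$ is a vertex and $g(v*)\triangleq0$. The links of a matching $L$ are its edges together with the pairs $v*$ for its exposed vertices $v$. Define

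$$\pi(v)\triangleq\omega-\Phi(v),\qquad \sigma(uv)\triangleq g(uv)-\pi(u)-\pi(v).$$

By Equation (2), we have $\pi\ge0$, and $\pi(v)=0$ if $M$ exposes $v$. Every matching $L$ satisfies

$$g(L)=\sum_v\pi(v)+\sum_{\text{links }e\text{ of }L}\sigma(e). \tag{3}$$

Fix a real number $\lambda$. Call a link $e$ *high* if $\sigma(e)\ge\lambda$, and *low* otherwise. The high links divide the vertices and $*$ into connected components, which we call *classes*.

*Step 1.* Let $a$ be a vertex, and let $b$ be another vertex or $*$. Let $u$ be $*$ or a vertex different from $a$ and $b$. Define

$$d_{ab}(u)\triangleq\Phi(u)-\Phi(a,b,u)-\pi(a)-\pi(b).$$

We claim that if $d_{ab}(u)<\lambda$ and a high link joins $u$ to a vertex $v$, then $v\notin\{a,b\}$ and $d_{ab}(v)\le d_{ab}(u)$.

Let $L_1\triangleq M_{\{a,b,u\}}$ and $L_2\triangleq M_v$. The inequality $d_{ab}(u)<\sigma(uv)$ can be rewritten as

$$g(L_1)+g(L_2)+g(uv)>\Phi(a)+\Phi(b). \tag{4}$$

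Below, adding $uv$ to a matching means doing nothing if $u=*$.

If $v=a$, then $L_1+uv$ exposes $b$ and $L_2$ exposes $a$. By Equation (2), this contradicts Equation (4). The case $v=b$ is symmetric. Hence $v\notin\{a,b\}$.

Each vertex among $a,b,u,v$ is exposed by $L_1$ or by $L_2$. It is therefore an end of a possibly trivial path component of $L_1\triangle L_2$. Suppose that such a path $\Pi$ joins one of $a,b$, say $a$, to $v$ or to $u$.

- If $\Pi$ ends at $v$, then $(L_1\triangle\Pi)+uv$ exposes $b$, and $L_2\triangle\Pi$ exposes $a$.
- If $\Pi$ ends at $u$, then $(L_2\triangle\Pi)+uv$ exposes $a$, and $L_1\triangle\Pi$ exposes $b$.

Both cases give two blends whose total weight is the left-hand side of Equation (4), a contradiction.

So the union $\Pi$ of the components containing $a$ and $b$ avoids $u$ and $v$. Then $L_1\triangle\Pi$ exposes $u$, and $L_2\triangle\Pi$ exposes $\{a,b,v\}$. Hence

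$$\Phi(a,b,u)+\Phi(v)\le\Phi(u)+\Phi(a,b,v),$$

which says that $d_{ab}(v)\le d_{ab}(u)$.

Now let $K$ be a class and let $u\in K$, with $u=*$ if $*\in K$. Applying the claim along paths from $u$ gives

$$d_{ab}(u)<\lambda\ \Longrightarrow\ a\notin K\ \text{ and }\ d_{ab}(v)\le d_{ab}(u)\text{ for all }v\in K. \tag{5}$$

*Step 2.* Let $K$ and $u$ be as in Equation (5), and let $a\ne u$ be a vertex of $K$. Let $ab$ be the link of $M_u$ at $a$. Deleting it shows that $\Phi(a,b,u)\ge\Phi(u)-g(ab)$, that is, $d_{ab}(u)\le\sigma(ab)$. By Equation (5), the link $ab$ must be high.

This has two consequences. If $*\in K$, then the link of $M$ at every vertex of $K$ is high. If $*\notin K$, then $M_u$ matches the vertices of $K\setminus\{u\}$ among themselves, so $|K|$ is odd.

*Step 3.* Let $K$ be a class without $*$. We show that the link of $M$ is high at all vertices of $K$ except at most one.

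Choose $u\in K$ and follow the path component of $M\triangle M_u$ that starts at $u$. Let $v$ be its last vertex in $K$, and let $\Pi$ be the part of the path from $v$ onward. We first show that $L\triangleq M\triangle\Pi$ is a matching that exposes $v$ and satisfies $g(L)\ge\Phi(v)$.

Suppose that $\Pi$ has no edge. Since $M_u$ covers $K\setminus\{u\}$, the path can end at $v$ only if $M$ exposes $v$. Then $g(L)=\omega\ge\Phi(v)$.

Otherwise, the first edge $e=vv'$ of $\Pi$ leaves $K$. It is therefore low, and by Step 2 it belongs to $M$. So $L$ is a matching that exposes $v$. The matching $L'\triangleq M_u\triangle(\Pi-e)$ is a blend of $M$ and $M_u$ with $F=\{e\}$. It exposes $u$ and $v'$, and

$$g(L)+g(L')=\omega+\Phi(u)-g(e).$$

Assume that $g(L)<\Phi(v)$. Then $\Phi(v',u)\ge g(L')>\Phi(u)+\pi(v)-g(e)$, which says that $d_{v'*}(u)<\sigma(e)<\lambda$. Equation (5) gives $d_{v'*}(v)<\sigma(e)$, which says that $\Phi(v,v')+g(e)>\omega$. This contradicts Equation (2) for the blend $M_{\{v,v'\}}+e$. Hence $g(L)\ge\Phi(v)$.

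Now let $a\in K\setminus\{v\}$, and let $ab$ be the link of $M$ at $a$. It is also a link of $L$, because $\Pi$ avoids $a$. The matching $L-ab$ is a blend of $M$ and $M_u$: take for $F$ the edge of $M_u$ at $v$, if there is one, together with $ab$, if it is an edge. Hence $\Phi(a,b,v)\ge\Phi(v)-g(ab)$, that is, $d_{ab}(v)\le\sigma(ab)$. By Equation (5), the link $ab$ is high.

*Step 4.* If $\lambda>0$, then $*$ forms a class by itself. In every other class $K$, the matching $M$ has $(|K|-1)/2$ high links. No matching has more.

If $\lambda<0$, let $m$ be the number of classes without $*$. Each of them is odd, so in any matching it contains a vertex whose link is low. Every matching thus has at least $m/2$ low links. The links of $M$ of the form $v*$ have $\sigma=0$ and are high. So each low link of $M$ covers two vertices, and by Steps 2 and 3 there are at most $m/2$ of them.

For any matching, the last sum in Equation (3) equals

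$$\int_0^\infty\#\{\text{high links}\}\,d\lambda-\int_{-\infty}^0\#\{\text{low links}\}\,d\lambda .$$

We have shown that $M$ maximizes the first integrand and minimizes the second. □

## 6 Graphs with a Strip Decomposition

The following structure generalizes line graphs. It originates with Chudnovsky and Seymour (2010), and we use the formulation of Majewski et al. (2024).

DEFINITION 5: *An extended strip decomposition of a graph consists of a simple graph $H$, whose vertices are called nodes, and a partition of the vertices of the given graph into possibly empty parts $V_a$, $V_e$, and $V_T$, one for each node $a$, edge $e$, and triangle $T$ of $H$. For each edge $e=ab$, two subsets $V_{e,a},V_{e,b}\subseteq V_e$, called ends, are specified. They may overlap. The following conditions are required.*

*(i) If distinct edges $e$ and $e'$ share a node $a$, then every vertex of $V_{e,a}$ is adjacent to every vertex of $V_{e',a}$.*

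*(ii) Every other adjacency between different parts joins $V_a$ to an end $V_{e,a}$, or joins $V_T$ to $V_{e,a}\cap V_{e,b}$ for a side $e=ab$ of $T$.*

Intersecting all these sets with a vertex set $X$ gives a decomposition of the subgraph induced by $X$.

The *port* of a node $a$ is $P_a\triangleq\bigcup_{e\ni a}V_{e,a}$. The *cells* are the sets $V_a$, the sets $V_T$, and the sets $V_e\setminus(V_{e,a}\cup V_{e,b})$. For $e=ab$, let

$$A_e\triangleq V_e\cup V_a\cup V_b\cup\bigcup_{T\ni e}V_T .$$

We will use the following observation. The set $A_e\setminus(P_a\cup P_b)$ is a union of cells, and within the decomposed graph these cells have neighbors only in $P_a\cup P_b$. For $V_T$, this holds because each side of $T$ contains $a$ or $b$. In particular, the neighbors of any cell within the decomposed graph lie in at most two ports.

THEOREM 2: *Let the memory be closed, and let $X\subseteq V$ satisfy $\alpha(N(X))+10s\le r$. Suppose that $G[X]$ has an extended strip decomposition in which every cell is solved and every port satisfies $\alpha(P_a)<s$. Then $X$ is solved.*

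PROOF: Fix an independent set $\beta_0\subseteq N(X)$, and let $X_0\triangleq X\setminus N(\beta_0)$. We translate the problem on $X_0$ into a matching problem and then verify the hypothesis of Lemma 3. The translation in Step 1 follows Chudnovsky et al. (2020).

*Step 1: The matching problem.* An *allocation* assigns each node of $H$ to at most one incident edge. Its *domain* is obtained from $X_0$ by deleting every end $V_{e,a}$ for which $a$ is not assigned to $e$. By condition (i), an independent set meets at most one end at each node. Hence every independent subset of $X_0$ lies in the domain of some allocation.

The domain splits into pairwise nonadjacent *blocks*, where all sets are understood to be intersected with the domain. The block of an edge $e$ consists of

- the set $V_e$,
- the sets $V_a$ for the nodes $a$ assigned to $e$, and
- the sets $V_T$ with $T\ni e$, if both nodes of $e$ are assigned to $e$.

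Each remaining set $V_a$ or $V_T$ is a block by itself. The blocks are disjoint, because at most one side of a triangle can receive both of its nodes.

The block of $e$ depends only on the set $J$ of nodes assigned to $e$. Let $g_e(J)$ be the optimal weight of this block minus the sum of $\mathrm{opt}(Z\cap X_0)$ over its cells $Z$. Note that $g_e(\emptyset)=0$. Let $\kappa$ be the sum of $\mathrm{opt}(Z\cap X_0)$ over all cells.

Construct $H'$ from $H$ by adding, for each edge $e=ab$, a new vertex $m_e$ adjacent to $a$ and $b$. The edges $ab$, $am_e$, and $bm_e$ form the *gadget* of $e$. Give them the weights $g_e(\{a,b\})$, $g_e(\{a\})$, and $g_e(\{b\})$, respectively.

A matching of $H'$ uses at most one edge of each gadget. Assigning to $e$ the nodes covered by that edge gives a bijection between matchings and allocations. Writing $\mathrm{dom}(M)$ for the domain of a matching $M$, we have

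$$\mathrm{opt}(\mathrm{dom}(M))=\kappa+g(M),\qquad \mathrm{opt}(X_0)=\kappa+\max_M g(M). \tag{6}$$

Adding or deleting an edge of the gadget of $e$ changes only blocks contained in $A_e$. An optimal set for the old domain can thus be turned into an optimal set for the new one by changes inside $A_e$. We call this *refilling*.

*Step 2: Mixtures of matchings give mixtures of points.* Let $y$ and $z$ be optimal for $\mathrm{dom}(M)$ and $\mathrm{dom}(M')$, and let $L$ be a mixture of $M$ and $M'$. We claim that some mixture of $y$ and $z$ is optimal for $\mathrm{dom}(L)$.

Color a component of $M\cup M'$ red if $L$ agrees with $M$ on it, and blue otherwise. Color the parts of the decomposition as follows.

- $V_a$ receives the color of the edges of $M\cup M'$ at $a$.
- $V_e$ receives the color of the edges of $M\cup M'$ in the gadget of $e$.
- $V_T$ receives the color of the edges of $M\cup M'$ that are sides of $T$.

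In each case the edges concerned meet pairwise, so they have one color. If there is no such edge, use red.

If $y\cup z$ meets $V_{e,a}$, then $M\cup M'$ has an edge at $a$ in the gadget of $e$. So $V_e$ has the color of $V_a$. If $y\cup z$ meets $V_{e,a}\cap V_{e,b}$, then $ab\in M\cup M'$. So $V_e$ has the color of every $V_T$ with $T\ni e$. By Definition 5, adjacent vertices of $y\cup z$ therefore have the same color.

Let $p$ consist of the red vertices of $y$ and the blue vertices of $z$. Then $p$ is a mixture of $y$ and $z$. If $p$ meets $V_{e,a}$, then $a$ is assigned to $e$ by a red edge of $M$ or a blue edge of $M'$, and this edge belongs to $L$. Hence $p\subseteq\mathrm{dom}(L)$.

Exchanging the two colors gives a matching $L'$ and an independent set $p'\subseteq\mathrm{dom}(L')$. We have

$$w(p)+w(p')=w(y)+w(z)=2\kappa+g(L)+g(L').$$

By Equation (6), both $p$ and $p'$ are optimal for their domains.

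*Step 3: What the memory contains.* For a set $U$ of at most three vertices of $H'$, let $J(U)$ consist of the nodes in $U$ and both nodes of every $e$ with $m_e\in U$. Then $|J(U)|\le6$. Whether a matching exposes $U$ depends only on the assignment of the nodes in $J(U)$. For a node set $J$, let $P_J\triangleq\bigcup_{a\in J}P_a$.

Consider all pairs $(y,M)$ in which $y$ is a stored independent set, $M$ exposes $U$, and $y\cap X\subseteq\mathrm{dom}(M)$. Such a pair exists: take a champion of $(N(X)\cup P_{J(U)},\beta_0)$ and leave the nodes of $J(U)$ unassigned. Choose a pair $(y_U,M_U)$ that maximizes $w(y\cap X)$.

For a set $J$ of at most ten nodes, the set $B_J\triangleq N(X)\cup P_J$ is small. Let $Y_J$ be what remains of $X$ after deleting $P_J$ and all cells enclosed by $B_J$. Then $B_J$ encloses $Y_J$. Also, $Y_J$ is disjoint from $A_e$ whenever $J$ contains both nodes of $e$.

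*Claim.* Let $J\supseteq J(U)$ with $|J|\le10$. Let $L$ be a matching that exposes $U$, and let $p\subseteq\mathrm{dom}(L)$ be independent. If $p\cap Y_J$ is a mixture of $y\cap Y_J$ and $z\cap Y_J$ for stored independent sets $y$ and $z$, then $w(p)\le w(y_U\cap X)$.

To see this, let $q$ be a champion of $(B_J,\beta_0\cup(p\cap P_J))$. It agrees with $p$ on $P_J$. It is at least as heavy as $p$ on each enclosed cell by Lemma 2(a), and on $Y_J$ by Lemma 1(b). Hence $w(q\cap X)\ge w(p)$.

Assign the nodes of $J$ as $L$ does. Assign any other node $a$ to the edge $e$ for which $q$ meets $V_{e,a}$, if there is one. The resulting matching exposes $U$, and its domain contains $q\cap X$. The choice of $y_U$ gives $w(q\cap X)\le w(y_U\cap X)$, which proves the claim.

*Step 4: The hypothesis of Lemma 3.* We first show that

$$w(y_U\cap X)=\kappa+g(M_U). \tag{7}$$

If not, then $y_U\cap X$ is not optimal on some block of $M_U$. Replacing it on that block by an optimal set gives a heavier independent set $p\subseteq\mathrm{dom}(M_U)$. The block lies in some $A_e$, or in $V_a$ for an isolated node $a$. By adding at most two nodes to $J(U)$, we obtain a set $J$ such that $Y_J$ avoids the block. The claim with $y=z=y_U$ and $L=M_U$ now gives a contradiction.

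Next, let $L$ be a blend of $M_{U_1}$ and $M_{U_2}$ with exceptional edge set $F$, and suppose that $L$ exposes $U$. Let $J$ consist of $J(U)$ and both nodes of every edge of $H$ whose gadget meets $F$. Then $|J|\le10$.

By Equation (7), the sets $y_{U_i}\cap X$ are optimal for $\mathrm{dom}(M_{U_i})$, $i=1,2$. Refill them to obtain optimal sets for $\mathrm{dom}(M_{U_i}\setminus F)$. By Step 2, some mixture of these two sets is optimal for $\mathrm{dom}(L\setminus F)$. Refill this mixture to obtain an optimal set $p$ for $\mathrm{dom}(L)$.

None of the refillings touches $Y_J$. So $p\cap Y_J$ is a mixture of $y_{U_1}\cap Y_J$ and $y_{U_2}\cap Y_J$. The claim and Equation (7) give

$$\kappa+g(L)=w(p)\le w(y_U\cap X)=\kappa+g(M_U).$$

By Lemma 3, the matching $M_\emptyset$ has maximum weight. By Equations (6) and (7), the set $y_\emptyset\cap X$ is optimal for $X_0$. □

## 7 Graphs without Long Claws and Large Stars

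### 7.1 Splitting an Independent Set

We need one result from structural graph theory. It is due to Bourneuf et al. (2025), who improved a logarithmic bound of Majewski et al. (2024) to a constant. We state only the part that we use. In their terminology, the decomposition is rigid, and the sets $V_a$ and $A_e$ are among its particles.

THEOREM 3 (Bourneuf et al., 2025): *For every $t\ge1$, there is a constant $c_t$ with the following property. Every graph $G'$ with no induced $S_{t,t,t}$ has a set $Q$ of at most $c_t$ vertices such that $G'-N[Q]$ has an extended strip decomposition in which all ends are nonempty and each set $V_a$ and $A_e$ contains at most half of the vertices of $G'$.*

LEMMA 4: *There is an integer $c=c(s,t)$ such that, for every $G\in\mathcal G(s,t)$ and every independent set $I$ of $G$, there are a set $R$ with $\alpha(R)\le c$ and an extended strip decomposition of $G-R$ in which every port satisfies $\alpha(P_a)<s$ and every cell $Z$ satisfies $|I\cap Z|\le|I|/2+c$.*

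PROOF: Start with $Q_0=\emptyset$. As long as $G-N[Q_0]$ contains an induced $S_{t,t,t}$, add its vertices to $Q_0$. This happens fewer than $t$ times. Let $G_1\triangleq G-N[Q_0]$.

Form $G_2$ from $G_1$ by expanding each vertex $v\in I\cap V(G_1)$ into a clique of $n$ copies, one of which is $v$, all with the same closed neighborhood. Neither $K_{1,s}$ nor $S_{t,t,t}$ has two vertices with the same closed neighborhood. So neither is an induced subgraph of $G_2$. Apply Theorem 3 to $G_2$, which has at most $n(|I|+1)$ vertices, and let $Q$ be the resulting set.

Suppose that a node $a$ has degree at least two. An independent subset of $P_a$ lies in a single end, and all its members are adjacent to a vertex of another end. Hence $\alpha(P_a)<s$.

Suppose that $a$ has degree one, with incident edge $e$. Move the vertices of $V_a$ into $V_e$ and redefine $V_{e,a}$ to be empty. Since $e$ lies in no triangle, Definition 5 still holds.

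After these changes, all ports satisfy $\alpha(P_a)<s$. Each cell is contained in one of the original sets $V_a$ or $A_e$, so it has at most $n(|I|+1)/2$ vertices.

Let $Z$ be a cell. Its neighborhood in $G_2$ lies in the union of $N[Q]$ and two ports, so it has independence number at most $s(c_t+2)$. All copies of a vertex of $I\cap Z$ lie in $Z$ or in this neighborhood, and copies of different members of $I$ are nonadjacent. So all but at most $s(c_t+2)$ members of $I\cap Z$ have all their $n$ copies in $Z$. Therefore

$$|I\cap Z|\le\frac{|I|+1}2+s(c_t+2).$$

Finally, restrict the decomposition to the vertices of $G_1$, and let $R$ consist of $N[Q_0]$ and the vertices of $G_1$ that lie in the closed neighborhood of $Q$ in $G_2$. Then $\alpha(R)\le s(|Q_0|+c_t)$, which is bounded in terms of $s$ and $t$. □

### 7.2 Expected Runtime

With $c$ as in Lemma 4, define

$$k\triangleq6c+8s+1,\qquad r_0(s,t)\triangleq k+c+10s .$$

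THEOREM 4: *If $G\in\mathcal G(s,t)$ and $r\ge r_0(s,t)$, then every closed memory contains a maximum weight independent set of $G$.*

PROOF: We show that every set $X$ with $\alpha(N(X))\le k$ is solved. The theorem is the case $X=V$. We use induction on the pair $(|X|,\alpha(N(X)))$ in lexicographic order. The empty set is solved.

Suppose that $X\ne\emptyset$ and $\alpha(N(X))<k$. Choose $v\in X$. The neighborhood of $X\setminus\{v\}$ lies in $N(X)\cup\{v\}$, whose independence number is at most $k$. So $X\setminus\{v\}$ is solved by induction, and $X$ is solved by Lemma 2(b).

Suppose now that $\alpha(N(X))=k$. We split a largest independent subset of the boundary, a device also used by Dallard et al. (2024) for tree decompositions. Let $I\subseteq N(X)$ be independent with $|I|=k$, and apply Lemma 4 to the whole graph $G$ and the set $I$.

Each cell $Z$ satisfies $\alpha(N(Z))\le c+2s$. An independent subset of $N(X)\cap Z$ remains independent when $I\setminus N[Z]$ is added to it. Since $I$ is a largest independent subset of $N(X)$, it follows that

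$$\alpha(N(X)\cap Z)\le|I\cap N[Z]|\le\Big(\frac k2+c\Big)+(c+2s).$$

Moreover, $N(Z\cap X)\subseteq N(Z)\cup(N(X)\cap Z)$. Hence

$$\alpha(N(Z\cap X))\le\frac k2+3c+4s<k .$$

As $|Z\cap X|\le|X|$, each set $Z\cap X$ is solved by induction.

These sets are the cells of the decomposition restricted to $X\setminus R$. We also have $\alpha(N(X\setminus R))\le\alpha(N(X)\cup R)\le k+c$. By Theorem 2, the set $X\setminus R$ is solved. By Lemma 2(b), so is $X$. □

We can now prove the main result.

THEOREM 5: *Fix $s\ge2$, $t\ge1$, and $r\ge r_0(s,t)$. Let $G\in\mathcal G(s,t)$ have $n$ vertices and weights in $\{1,\dots,W\}$. From any initial point, and indeed from any nonempty initial memory, the expected runtime of EA-b$(r)$ on the function in Equation (1) is*

$$O\big(W\,n^{(3s+7)r+3}\big).$$

PROOF: Any prescribed choice of three parents, with a prescribed set of at most $r(s+1)$ flipped bits for each, occurs in an iteration with probability at least

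$$\rho\triangleq\big(4D\,n^{r(s+1)}\big)^{-3}.$$

Here we used $(1-1/n)^n\ge1/4$.

Suppose that no stored point is independent. The best stored fitness never decreases. Since $\Gamma>w(V)$, the number of edges inside a fittest stored point never increases. With probability at least $\rho$, this point is chosen three times and the same endpoint of one such edge is removed each time. The offspring then contains fewer edges and is accepted. An independent set is thus stored after at most $n^2/\rho$ iterations in expectation.

Let $\Psi$ be the sum of $w(y)+1$ over all stored independent sets $y$. Then $\Psi\le D(nW+1)$. An independent set can be replaced only by a strictly heavier independent set. So $\Psi$ never decreases, and it grows by at least one whenever an independent offspring is accepted.

As long as no optimum is stored, the memory is not closed, by Theorem 4. Once an independent set is stored, each iteration therefore increases $\Psi$ with probability at least $\rho$. The expected total number of iterations is at most

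$$\frac{n^2+D(nW+1)}{\rho}=O\big(W\,n^{(3s+7)r+1}\big).$$

Each iteration uses $O(n^2)$ evaluations. □

The class $\mathcal G(3,1)$ is the class of claw-free graphs, which gives the following.

COROLLARY 1: *There is a constant $r$ such that EA-b$(r)$ finds a maximum weight independent set of every claw-free graph with weights in $\{1,\dots,W\}$ in expected time polynomial in $n$ and $W$.*

Line graphs are claw-free, so matching in general graphs is a special case.

COROLLARY 2: *Let $\mathcal F$ be a finite family of graphs that includes a star. Consider the class of graphs with no induced subgraph in $\mathcal F$. Then the maximum independent set problem is NP-hard on this class, or there is a constant $r$ such that EA-b$(r)$ solves it on this class in expected polynomial time.*

PROOF: Alekseev (1982) proved that the problem is NP-hard whenever the finite family $\mathcal F$ has no member whose components are all paths or subdivisions of the claw, the claw itself included. Suppose that $\mathcal F$ has such a member. For large $t$, it is an induced subgraph of the disjoint union of $t$ copies of $S_{t,t,t}$. The class is then contained in some $\mathcal G(s,t)$, and Theorem 5 applies with $W=1$. □

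A bound on the maximum degree can be expressed by finitely many forbidden induced subgraphs, one of which is a star. Corollary 2 thus covers every bounded-degree class defined by finitely many forbidden induced subgraphs.

The value of $r$ need not be known. One may interleave the algorithms for $r=1,2,\dots$ and give a share $2^{-r}$ of the computation time to the $r$th. On each fixed class, this costs only a constant factor in computation time.

## 8 Comparison with Other Memory Rules

We now show that Theorem 5 depends on the way in which the memory is managed.

The algorithms of Sung and Yuen (2011) accept only strict improvements and evaluate no point twice between two improvements. The (1+1) EA-m generates new points by standard mutation. RLS-m+ examines points in order of increasing Hamming distance from the current point. We also consider the *truncation variant* of our algorithm, which has the same step 2 but keeps the $\mu$ fittest distinct points in step 3.

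THEOREM 6: *For every $n=3l+1$ with $l\ge1$, there is an $n$-vertex graph of maximum degree two, with $W=O(n^2)$, for which the following hold.*

*(a) From a suitable initial point, RLS-m+ and the (1+1) EA-m have expected runtime at least $2^{n-2}$.*

*(b) For every $\mu\le2^l$, the truncation variant has expected runtime at least $(n/3)^{2l+1}$ from a suitable initial memory.*

PROOF: Take a path on $2l+1$ vertices and add $l$ isolated vertices of weight one. Let $b\triangleq l(l+1)+1$. The set $O$ of odd-numbered path vertices has weight $b$ per vertex, and the set $E_0$ of even-numbered ones has weight $b+l+1$ per vertex. Then $w(O)=w(E_0)+1$.

Any other independent subset of the path has at most $l$ vertices and weight at most $w(E_0)-l-1$. So a point whose restriction to the path is neither $O$ nor $E_0$ has fitness less than $w(E_0)$.

(a) Start from $E_0$ together with all isolated vertices. The only better point is the optimum, at Hamming distance $2l+1$. At least $2^{n-1}-1$ other points are closer. RLS-m+ evaluates all of them first. Under the (1+1) EA-m, each of them is generated before the optimum with probability at least $1/2$.

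(b) Start with $\mu$ distinct points whose restriction to the path is $E_0$. The memory keeps this form until an offspring has restriction $O$. Every bit of an offspring comes from one of the three mutated parents. So each of the $2l+1$ path bits must be flipped in at least one of the three mutations. This has probability at most $(3/n)^{2l+1}$ per iteration. □

These lower bounds concern unfavorable starts. The graphs are claw-free, so Corollary 1 gives a polynomial bound for EA-b$(r)$ from every start.

## 9 Conclusions

We have studied the question of which visited points a memory-assisted algorithm should keep. Our answer is to keep a fittest basis with respect to the monomials of bounded degree. This bounds the memory by a polynomial on every fitness function, and it preserves the best known fitness in every niche that a low-degree polynomial can describe.

With two standard variation operators, this memory suffices to solve the maximum independent set problem in expected polynomial time on all graphs that exclude a fixed star and a fixed forest of paths and subdivided claws. Unless P = NP, these are all the tractable cases among classes defined by finitely many forbidden induced subgraphs that include a star. On this family of classes, a problem-independent EA is therefore polynomial wherever any algorithm is.

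Three limitations remain. First, $r_0$ and the resulting exponents are far too large for the bounds to have practical meaning, and we do not know the smallest $r$ that works for claw-free graphs. Second, our bound is linear in $W$, and we have not proved a bound polynomial in $\log W$. Third, the excluded star is used both to keep mutations short and to keep niches of low degree. Removing that assumption seems to call for a richer choice of features than monomials.

## References

Abrishami, T., Chudnovsky, M., Dibek, C., and Rzążewski, P. (2022). Polynomial-time algorithm for maximum independent set in bounded-degree graphs with no long induced claws. *Proceedings of SODA*. arXiv:2107.05434.

Alekseev, V. E. (1982). The effect of local constraints on the complexity of determination of the graph independence number (in Russian). *Combinatorial-Algebraic Methods in Applied Mathematics*, pp. 3–13.

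Bian, C., Ren, S., Li, M., and Qian, C. (2024). An archive can bring provable speed-ups in multi-objective evolutionary algorithms. *Proceedings of IJCAI*. arXiv:2406.02118.

Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J. (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243:86–111.

Bourneuf, R., Masaříková, J., Nadara, W., and Pilipczuk, M. (2025). Graphs with no long claws: An improved bound for the analog of the Gyárfás' path argument. *Proceedings of MFCS*.

Chudnovsky, M., Pilipczuk, M., Pilipczuk, M., and Thomassé, S. (2020). Quasi-polynomial time approximation schemes for the maximum weight independent set problem in $H$-free graphs. *Proceedings of SODA*.

Chudnovsky, M., and Rzążewski, P. (2026). Max weight independent set in graphs with no long claws nor large induced bicliques. arXiv:2611.00411.

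Chudnovsky, M., and Seymour, P. (2010). The three-in-a-tree problem. *Combinatorica*, 30(4):387–417.

Cygan, M., Gabow, H. N., and Sankowski, P. (2015). Algorithmic applications of Baur-Strassen's theorem: Shortest cycles, diameter, and matchings. *Journal of the ACM*, 62(4).

Dallard, C., Fomin, F. V., Golovach, P. A., Korhonen, T., and Milanič, M. (2024). Computing tree decompositions with small independence number. *Proceedings of ICALP*.

Doerr, B., Eremeev, A., Neumann, F., Theile, M., and Thyssen, C. (2011). Evolutionary algorithms and dynamic programming. *Theoretical Computer Science*, 412(43):6020–6035.

Edmonds, J. (1965). Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards B*, 69:125–130.

Fomin, F. V., Lokshtanov, D., Panolan, F., and Saurabh, S. (2016). Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63(4).

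Gartland, P., Lokshtanov, D., Masařík, T., Pilipczuk, M., Pilipczuk, M., and Rzążewski, P. (2024). Maximum weight independent set in graphs with no long claws in quasi-polynomial time. *Proceedings of STOC*. arXiv:2305.15738.

Giel, O., and Wegener, I. (2003). Evolutionary algorithms and the maximum matching problem. *Proceedings of STACS*, pp. 415–426.

Glover, F., and Laguna, M. (1997). *Tabu search*. Kluwer.

Lipovetzky, N., and Geffner, H. (2012). Width and serialization of classical planning problems. *Proceedings of ECAI*.

Lovász, L., and Plummer, M. D. (1986). *Matching theory*. North-Holland.

Majewski, K., Masařík, T., Masaříková, J., Okrasa, K., Pilipczuk, M., Rzążewski, P., and Sokołowski, M. (2024). Max weight independent set in graphs with no long claws: An analog of the Gyárfás' path argument. *ACM Transactions on Computation Theory*. arXiv:2203.04836.

Minty, G. J. (1980). On maximal independent sets of vertices in claw-free graphs. *Journal of Combinatorial Theory, Series B*, 28(3):284–304.

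Mouret, J.-B., and Clune, J. (2015). Illuminating search spaces by mapping elites. arXiv:1504.04909.

Munetomo, M., and Goldberg, D. E. (1999). Identifying linkage groups by nonlinearity/non-monotonicity detection. *Proceedings of GECCO*.

Rajabi, A., and Witt, C. (2021). Stagnation detection with randomized local search. arXiv:2101.12054.

Sasaki, G. H., and Hajek, B. (1988). The time complexity of maximum matching by simulated annealing. *Journal of the ACM*, 35(2):387–403.

Sbihi, N. (1980). Algorithme de recherche d'un stable de cardinalité maximum dans un graphe sans étoile. *Discrete Mathematics*, 29(1):53–76.

Sung, C. W., and Yuen, S. Y. (2011). Analysis of (1+1) evolutionary algorithm and randomized local search with memory. *Evolutionary Computation*, 19(2):287–323.

Tinós, R., Whitley, D., and Chicano, F. (2015). Partition crossover for pseudo-Boolean optimization. *Proceedings of FOGA*.

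Whittley, I. M., and Smith, G. D. (2004). The attribute based hill climber. *Journal of Mathematical Modelling and Algorithms*, 3(2):167–178.
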